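# Exact Limits on Restoring Adaptation Gains under Unmatched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how far adaptation gains can be restored after they have been lowered to contain unmatched uncertainties. The setting is certainty equivalence control with a given family of exponential control Lyapunov functions, gradient adaptation on a box, and diagonal gains that never exceed their nominal values. We consider the class of systems whose adaptation transients, weighted by $1/\kappa_i$, are dominated by the nominal dissipation. A causal gain law can regulate this class, keep each relative gain at or above $c_i$, and restore it to at least $r_i$ if and only if $c_i\kappa_i\le1$ and $c_jr_i\kappa_i\le1$ for all $i,j$. Restoring one gain can therefore require lowering all of them, including those of matched parameters. Necessity is proved with time-varying two-state systems and holds even if the law knows the true parameters. We also show that the leakage law of Lopez and Slotine, contrary to its stated guarantee, can sustain an oscillation in a time-invariant system that constant gains regulate.

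## I. Introduction

When an unknown parameter acts in a direction that the input cannot cancel, the Lyapunov function used for design generally depends on that parameter. A moving estimate can then feed energy into the state. The classical remedies are to redesign the controller so that it anticipates or tolerates this motion [1], [2], or to impose growth conditions on the Lyapunov function [3], [4]. One can also hold the estimate constant between triggered least-squares updates [5].

Lopez and Slotine proposed keeping the certainty equivalence controller and the gradient update, and acting only on the adaptation gain. In [6] one factor multiplies all the gains. In [7] each parameter has its own gain, and two advantages are claimed. First, only the gains responsible for a destabilizing transient are lowered, so matched parameters keep constant gains [7, Thm. 3]. Second, a leakage term returns every gain to its nominal value while the state converges [7, Thm. 2]. Earlier work suggests caution. Adaptive systems can burst after long quiet periods [8], and forgetting in coordinatewise learning rates can destroy convergence in online optimization [9]. Those results concern particular algorithms. We know of no earlier limit on restoration that applies to every gain law.

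The main contribution of this work is such a limit, together with a law that attains it. On the class defined in Section II, Theorem 1 gives the exact set of achievable gain floors and restoration levels. It shows that the two advantages above conflict. If even one gain is held at its nominal value, no causal law can guarantee more restoration than constant gains already provide. Theorem 2 treats the leakage law of [7]. With two or more parameters, that law fails on systems that the constant nominal gains regulate, so [7, Thm. 2] is false as stated. We also find its exact threshold for a parameter whenever a second parameter has at least as wide a normalized range.

The results concern the gain law, with the controller and Lyapunov function given, as they are in [7]. They do not cover nondiagonal gains or composite adaptation.

*Notation:* We write $a_+=\max\{a,0\}$. The estimate of $\theta$ is $\hat\theta$, and $\tilde\theta=\hat\theta-\theta$. The change of a quantity $Z$ over a specified time interval is $[Z]$.

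## II. Problem Formulation

Consider the system
$$\dot x=f(x,t)-\Delta(x,t)^\top\theta+B(x,t)u. \tag{1}$$
The constant parameter $\theta$ lies in a known box $\Theta\subset\mathbb R^p$ with side lengths $\vartheta_i>0$. We fix $\Theta$, nominal gains $\bar\gamma_i>0$, and a rate $\alpha>0$.

**Definition 1** (cf. [6], [7]). A *design* is a system (1), of any dimension, together with feedbacks $u_\theta(x,t)$ and functions $V_\theta(x,t)$ such that, for some $L\ge1$ and all $\theta\in\Theta$,
$$L^{-1}|x|^2\le V_\theta\le L|x|^2,\qquad \frac{\partial V_\theta}{\partial t}+\frac{\partial V_\theta}{\partial x}^{\!\top}\big(f-\Delta^\top\theta+Bu_\theta\big)\le-Q,$$
where $Q=2\alpha V_\theta$. All these functions are smooth. They and their derivatives are bounded for bounded $x$, uniformly in $\theta$ and $t$.

Thus $V_\theta$ is an unmatched control Lyapunov function with an exponential rate. The input is $u=u_{\hat\theta}$ and the adaptation law is
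$$\dot{\hat\theta}_i=-v_i(t)\,\bar\gamma_i\tau_i,\qquad \tau=\Delta\frac{\partial V_{\hat\theta}}{\partial x}, \tag{2}$$
where $v_i\in[0,1]$ is the *relative gain*. We use the usual projection, which sets $\dot{\hat\theta}_i=0$ when (2) points out of $\Theta$. It is inactive in all our counterexamples.

Write $V=V_{\hat\theta}$. The destabilizing transient of parameter $i$ at nominal gain is
$$D_i=\Big(-\bar\gamma_i\tau_i\frac{\partial V}{\partial\hat\theta_i}\Big)_+ .$$
Along the closed loop,
$$\dot V\le-Q+\tau^\top\tilde\theta+\sum_i v_iD_i,\qquad \tilde\theta_i\dot{\hat\theta}_i\le-v_i\bar\gamma_i\tau_i\tilde\theta_i. \tag{3}$$

**Definition 2.** Let $\kappa\in\mathbb R^p_{\ge0}$. A design belongs to $\mathcal P(\kappa)$ if $D_i\equiv0$ whenever $\kappa_i=0$ and, for some $\mu\in(0,1)$,
$$\sum_{i:\,\kappa_i>0}D_i/\kappa_i\le\mu Q\qquad\text{for all }x,\ \hat\theta\in\Theta,\ t\ge0. \tag{4}$$

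A matched parameter that does not enter $V$ can be assigned $\kappa_i=0$. Near the origin $D_i=O(|x|^3)$, so (4) is mainly a growth condition. It restricts our positive results. The negative results apply to every larger class as well.

**Definition 3.** A *causal gain law* assigns a measurable signal $v:\mathbb R_{\ge0}\to[0,1]^p$ to each design in $\mathcal P(\kappa)$, each $\theta\in\Theta$, and each initial condition. If two designs coincide for $t\le T$, then for the same $\theta$ and initial condition their signals coincide on $[0,T]$.

Such a law may be discontinuous, have unlimited memory, and use the true parameter.

## III. Main Results

### A. Overview

We first state the characterization and give the law that attains it. We then introduce a family of strict-feedback systems and use it to defeat every other specification. The same family is then applied to the leakage law.

The obstruction is a cycle among $V$ and the error energies $E_i=\tilde\theta_i^2/(2\bar\gamma_i)$. A transient can convert one unit of $E_i$ into nearly $\kappa_i$ units of $V$. Lowering the gain slows this conversion but does not reduce its yield. If $v_j\ge c_j$, each unit of $V$ can be stored as nearly $c_j$ units of $E_j$, where it remains while the state is small. Once $v_i$ has recovered to $r_i$, each unit of $E_j$ can be returned as nearly $r_i$ units of $E_i$. The cycle sustains itself when $c_jr_i\kappa_i>1$.

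### B. Gain Floors and Restoration Levels

**Theorem 1.** *Let $\kappa\in\mathbb R^p_{\ge0}$ and $c,r\in[0,1]^p$. There is a causal gain law that, for every design in $\mathcal P(\kappa)$, every $\theta\in\Theta$, and every initial condition, achieves*
$$x(t)\to0,\qquad v_i(t)\ge c_i,\qquad \liminf_{t\to\infty}v_i(t)\ge r_i\qquad(i=1,\dots,p) \tag{5}$$
*if and only if*
$$c_i\kappa_i\le1\quad\text{and}\quad c_j\,r_i\,\kappa_i\le1\qquad\text{for all }i,j. \tag{6}$$
*If (6) fails, every causal gain law violates (5) on some time-varying strict-feedback design with two states and one input.*

*Proof of sufficiency.* Let
$$S=\max\{1,\max_i r_i\kappa_i\},\qquad v_i^\infty=\min\{1,S/\kappa_i\},\qquad D=\sum_i v_i^\infty D_i,$$
with $S/0=\infty$. Then $v_i^\infty\ge r_i$. Condition (6) gives $v_i^\infty/S\ge c_i$, and (4) gives $D\le\mu SQ$.

Set $v_i=v_i^\infty/s$. If $S=1$, take $s\equiv1$. Otherwise take
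$$\dot s=\frac DV-\frac{2\alpha S}{S-1}(s-1),\qquad s(0)=1, \tag{7}$$
where $D/V$ is set to zero at $x=0$.

For bounded $x$, the function $V^{-1}\partial V/\partial\hat\theta_i$ and its $\hat\theta$-gradient are bounded, and its $x$-gradient is $O(1/|x|)$. Also $\tau$ is Lipschitz and vanishes at $x=0$. Hence $D/V$ is locally Lipschitz and is $O(|x|)$, so the closed loop is well posed.

Since $0\le D/V\le2\alpha\mu S$, we have $1\le s\le1+\mu(S-1)\le S$. Therefore $c_i\le v_i\le1$. Consider
$$W=\frac Vs+\sum_i\frac{\tilde\theta_i^2}{2v_i^\infty\bar\gamma_i}.$$
By (3), $\dot W\le-Q/s+(D-V\dot s)/s^2$. For $S>1$, substituting (7) yields
$$\dot W\le-\frac{Q}{s^2}\,\frac{S-s}{S-1}\le-\frac{1-\mu}{S^2}\,Q.$$
The last bound also holds for $S=1$, because then $D\le\mu Q$.

Thus the solution exists for all time, $x$ is bounded and square integrable, and $\dot x$ is bounded. Barbalat's lemma gives $x\to0$. Then $D/V\to0$, so $s\to1$ and $v_i\to v_i^\infty\ge r_i$. ∎

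Necessity is proved in Section III-D. Two cases of (6) show the cost of restoration. Regulation alone ($r=0$) requires $\max_i(c_i\kappa_i)\le1$, so each floor depends only on its own transient. Full restoration (all $r_i=1$) requires
$$\big(\max_jc_j\big)\big(\max_i\kappa_i\big)\le1,$$
so every floor is set by the worst transient.

**Corollary 1.** *Suppose $\kappa_j=0$ and the gain of parameter $j$ is held at its nominal value. Among causal laws that regulate $\mathcal P(\kappa)$, the largest restoration level that can be guaranteed for parameter $i$ is $\min\{1,1/\kappa_i\}$. The constant gains $v_i=\min\{1,1/\kappa_i\}$ attain all these levels.*

*Proof.* Apply (6) with $c_j=1$, and use the case $S=1$ above. ∎

*Remark 1.* The common factor and the product form of $W$ come from [6]. A damped gain state also appears in [10], and $s$ resembles a dynamic normalizing signal [11]. The choice of leak rate in (7) gives the optimal floors. If $\kappa$ is unknown, take $v_i^\infty=1$ and $\dot s=D/V-2\alpha(s-1)$. The same calculation gives $s\le1+\max_i\kappa_i$ and $\dot W\le-Q/s^2$. This one law achieves regulation and full restoration on every $\mathcal P(\kappa)$.

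*Remark 2.* The convergence argument of [7, Thm. 1] assumes that each gain can keep falling at a prescribed rate while staying above a positive floor. The case $r=0$ shows that no causal gain law can ensure this on $\mathcal P(\kappa)$ when some $c_i\kappa_i>1$.

### C. A Family of Strict-Feedback Designs

Translate $\theta$, divide $\theta_i$ by $\sqrt{\bar\gamma_i}$, and rescale time. These changes preserve $\mathcal P(\kappa)$, relative gains, and causality. In the constructions we may therefore assume
$$\bar\gamma_i=\alpha=1,\qquad \Theta=\prod_i[0,\vartheta_i].$$

For small $\varepsilon>0$, let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\varepsilon^2/2]$ and to $1$ on $[\varepsilon^2,\infty)$. Consider
$$\begin{aligned}\dot x_1&=-x_1/\varepsilon+x_2-\theta_1g(t)\chi(x_1),\\ \dot x_2&=u-\theta_1d_1(t)-\theta_2d_2(t).\end{aligned} \tag{8}$$
Here $\theta_1$ is unmatched and $\theta_2$ is matched. Further parameters have zero regressors, and terms with parameter index 2 are omitted if $p=1$. Backstepping gives
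$$\begin{gathered}z=x_2-\theta_1g\chi,\qquad V_\theta=\tfrac12(\varepsilon^2x_1^2+z^2),\\ u_\theta=-(1+\varepsilon)z+\theta_1d_1+\theta_2d_2+\theta_1\dot g\chi+\theta_1g\chi'\cdot(z-x_1/\varepsilon).\end{gathered} \tag{9}$$

**Lemma 1.** *Let $g,d_1,d_2$ be smooth and bounded, with bounded derivatives of every order. Suppose $0\le g\le\bar g$ and $gd_1\le k$ for some $k>0$. If $\varepsilon\le1/2$ and $k+\varepsilon\bar g^2/2<\kappa_1$, then (8)–(9) is a design in $\mathcal P(\kappa)$.*

We take the true parameter to be $\theta=0$ and evaluate $z$ at $\hat\theta$. Write $Z=z^2/2$ and $E_l=\hat\theta_l^2/2$.

The coefficients will be assembled from short pulses. Fix $k>0$, $\bar b\ge1$, $z_0\in(0,1]$, and a compact set $K\subset\operatorname{int}\Theta$. Let $\beta$ be smooth, supported in $(0,1)$, with $0\le\beta\le1$. A *pulse of type* $(b_1,b_2,k')$, where $|b_l|\le\bar b$ and $k'\in\{0,k\}$, acts on $[t_0,t_0+h]$ through
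$$d_l(t)=\beta\Big(\frac{t-t_0}h\Big)\frac{b_l\,z(t_0)}{\hat\theta_l(t_0)},\qquad g(t)=\beta\Big(\frac{t-t_0}h\Big)\frac{k'\,\hat\theta_1(t_0)}{b_1z(t_0)}, \tag{10}$$
with $g=0$ if $k'=0$.

The pulse is *admissible* if $|x_1|\le1$, $\hat\theta\in K$, and $0<z\le2z_0$ at time $t_0$. When $k'=k$, we also require $b_1\ge1$ and $z(t_0)\ge z_0/2$. Any concatenation of admissible pulses of length $h$ meets the conditions on $g,d_1,d_2$ in Lemma 1, with $\bar g=2k\vartheta_1/z_0$.

**Lemma 2.** *For every $\delta>0$ there is a $\beta$ such that the following holds for all sufficiently small $h$ and, given $h$, all sufficiently small $\varepsilon$. During any admissible pulse, under any measurable $v(t)\in[0,1]^p$,*
$$|x_1|\le1,\qquad \tfrac12\le z/z(t_0)\le\tfrac32,\qquad \hat\theta\in\operatorname{int}\Theta.$$
*Let $q=hz(t_0)^2$, and let $\bar v_l$ be the mean of $v_l$ over the pulse. Then*
$$\begin{aligned}\big|[Z]-q(b_1+b_2-1+k'\bar v_1)\big|&\le\delta q,\\ \big|[E_l]+q\,b_l\bar v_l\big|&\le\delta q,\\ \Big|\int_{t_0}^{t_0+h}D_1\,dt-k'q\Big|&\le\delta q.\end{aligned} \tag{11}$$
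*Moreover, $b_l[E_l]\le0$, and $[E_l]=0$ if $b_l=0$.*

Both lemmas are proved in the Appendix.

### D. A Lower Bound for All Causal Gain Laws

*Proof of necessity in Theorem 1.* Suppose (6) fails. After relabeling, either $c_1\kappa_1>1$, in which case we set $j=1$, or $c_2r_1\kappa_1>1$, in which case we set $j=2$. Fix a causal law that respects the floors $c$.

We choose pulses one at a time. After each pulse, continue the coefficients by zero and apply the law to the resulting design. By causality, the solution up to that time is the same for every continuation. The next pulse may therefore depend on that solution and on the gains used so far.

*Constants.* Choose $0<a_1<k<\kappa_1$ and $a_2$ as follows.

- If $j=1$, require $c_1a_1>1$ and set $a_2=0$.
- If $j=2$, also choose $r'<r_1$, and require $c_2a_2>1$ and $r'a_1>a_2$.

Choose $N\ge\max\{2,k/a_1\}$ so large that $c_ja_jN\ge N+2$ and, if $j=2$, that $r'a_1N\ge a_2(N+2)+1$. Set
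$$a=a_1+a_2,\qquad \sigma=\tfrac12\min\{1,k/a_1-1\},\qquad \delta=\frac\sigma{1+a},$$
$$\bar b=N+2,\qquad M=N+3,\qquad F^*=2a_1M/\sigma+2+2a_2 .$$

Start from $x(0)=(0,z_0)$, with $\hat\theta(0)$ at the center of $\Theta$. In the rest of this proof, $Z$, $q$, and $E_l$ are measured in units of $z_0^2$, and $E_l$ is measured from its initial value.

We will show that $|E_l|\le C$ between pulses, where $C$ depends only on the constants above. Choose $z_0$ so small that this bound forces $\hat\theta\in K=\prod_l[\vartheta_l/4,3\vartheta_l/4]$. Then choose $\beta$, $h\le1/(4M)$, and $\varepsilon$ so that Lemmas 1 and 2 apply.

*Pulses.* We use five types. The last three columns give the leading terms in (11).

| Pulse | Type | $[Z]/q$ | $[E_1]/q$ | $[E_2]/q$ |
|---|---|---|---|---|
| rest | $(0,0,0)$ | $-1$ | $0$ | $0$ |
| lift | $(2,0,0)$ | $1$ | $-2\bar v_1$ | $0$ |
| pump | $(k/a_1,0,k)$ | $k/a_1-1+k\bar v_1$ | $-k\bar v_1/a_1$ | $0$ |
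| store, $j=1$ | $(-N,0,0)$ | $-N-1$ | $N\bar v_1$ | $0$ |
| store, $j=2$ | $(0,-N,0)$ | $-N-1$ | $0$ | $N\bar v_2$ |
| transfer | $(-N,N+2,0)$ | $1$ | $N\bar v_1$ | $-(N+2)\bar v_2$ |

Transfers are used only when $j=2$. A transfer is *good* if $\bar v_1\ge r'$ and *bad* otherwise. Let $F=a_1E_1+a_2E_2$. Lemma 2 and the choice of constants give three facts.

- **(P1)** Lifts, pumps, and transfers have $[Z]\ge\sigma q$. Rests and stores have $[Z]\le-\sigma q$.
- **(P2)** Pumps and stores have $[Z+F]\ge\sigma q$. Good transfers have $[F]\ge\sigma q$.
- **(P3)** Every pulse has $|[E_l]|\le Mq\le4Mh\le1$.

*Rounds.* Each round starts with $-1\le E_1\le0$ and $0\le E_2\le2$, as holds initially. Pulses that raise $Z$ will be used only when $z\le z_0$. Hence $z\le3z_0/2$ and $Z\le2$ between pulses. A round has four stages.

*Stage 1 (omitted if $j=1$).* Set $\ell=z_0$. While $F<F^*$, rest if $z>\ell$ and transfer otherwise. Halve $\ell$ after each bad transfer.

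The bad transfers in this stage have $\sum q\le h\sum_{n\ge0}4^{-n}\le2h$. Together they change each $E_l$ by at most $1$. The stage starts with $F\ge-2a$, and $F\le F^*+a$ after each pulse. By (P2), the good transfers therefore satisfy
$$\sum q\le(F^*+4a)/\sigma. \tag{12}$$
Thus $|E_l|\le3+M(F^*+4a)/\sigma$ throughout the stage. Also $E_2$ does not increase.

Suppose the stage never ends. Rests reduce $Z$ geometrically, so there are infinitely many transfers. If only finitely many were bad, $\ell$ would eventually be constant. Then $z$ would stay bounded away from zero, since transfers raise it and a rest leaves it above $\ell/2$. This contradicts (12). There are therefore infinitely many bad transfers, and $\liminf v_1\le r'<r_1$. So (5) fails in this case.

*Stage 2.* Lift while $z<z_0/2$.

By (P1), $Z$ grows geometrically, so this stage ends, and its pulses have $\sum q\le2/\sigma$. It lowers $E_1$ by at most $2M/\sigma$ and leaves $E_2$ unchanged.

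*Stage 3.* While $E_j<1$, pump if $z\le z_0$ and store otherwise.

Between pulses we have $z\ge z_0/2$ and $E_j\le2$. If $j=2$, then $E_1$ does not increase and $E_2$ does not decrease. In either case $Z+F$ is bounded above. It gains at least $\sigma h/4$ per pulse, so the stage ends.

Let $F_0$ be the value of $F$ on entry. Since $Z+F$ does not decrease and $0\le Z\le2$,
$$a_1E_1\ge F_0-2-2a_2$$
between the pulses of this stage. If $j=2$, then $F_0\ge F^*-2a_1M/\sigma$, so $E_1\ge0$. If $j=1$, the stage ends with $E_1\ge1$.

*Stage 4.* While $E_1>0$, lift if $z\le z_0$ and rest otherwise.

Here $E_1$ does not increase, $E_2$ is unchanged, and $z\ge z_0/2$ between pulses. If the stage ends, it does so with $-1\le E_1\le0$ and $0\le E_2\le2$. The next round then begins.

*Conclusion.* The bounds in the four stages supply the constant $C$, so every pulse is admissible by induction. Each round contains a pulse: in Stage 3 if $j=1$, and in Stage 1 if $j=2$, because $F\le2a_2<F^*$ at the start. The construction therefore defines a design for all $t\ge0$, which belongs to $\mathcal P(\kappa)$ by Lemma 1.

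If some Stage 1 never ends, restoration fails. Otherwise there are infinitely many rounds, or some Stage 4 never ends. In both cases $\limsup V\ge z_0^2/8$, so $x\not\to0$. ∎

### E. The Leakage Modification

In [7], the gain of parameter $i$ is $\gamma_i(\rho_i)$. The function $\gamma_i$, which we take to be smooth, has a positive derivative and a positive limit at $-\infty$, and $\gamma_i(0)=\bar\gamma_i$. In our notation the leakage law [7, Eq. (4)] reads
$$\frac d{dt}\frac1{\gamma_i(\rho_i)}=2\lambda_i\rho_i+\frac{2D_i}{\eta_i-\vartheta_i^2},\qquad \lambda_i>0,\quad\eta_i>\vartheta_i^2. \tag{13}$$
The next theorem is stated in the original, unnormalized variables.

**Theorem 2.** *Fix any such $\gamma_i,\lambda_i,\eta_i$, and let $\kappa_i^*=1-\vartheta_i^2/\eta_i$.*

*(a) If $\kappa_i\le\kappa_i^*$ for all $i$, then on every design in $\mathcal P(\kappa)$, every solution with $\rho(0)\le0$ has $x\to0$ and $\gamma_i\to\bar\gamma_i$.*

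*(b) Suppose that for some $i\ne j$,*
$$\kappa_i>\frac{\eta_i-\vartheta_i^2}{\eta_i-\vartheta_i^2+\min\{\vartheta_i^2,\ \bar\gamma_i\vartheta_j^2/\bar\gamma_j\}}. \tag{14}$$
*Then $\mathcal P(\kappa)$ contains a time-varying two-state design with a solution satisfying $\rho(0)=0$ and $x\not\to0$. It also contains a time-invariant three-state design whose closed loop has a periodic solution with $\rho\le0$ and $x\ne0$.*

The right side of (14) is always less than one. It equals $\kappa_i^*$ when $\vartheta_j^2/\bar\gamma_j\ge\vartheta_i^2/\bar\gamma_i$, so the threshold for parameter $i$ is then exact. By comparison, the constant nominal gains regulate $\mathcal P(\kappa)$ whenever all $\kappa_i\le1$.

*Proof.* (a) The set $\rho\le0$ is invariant, so $v_i\le1$. For $W=V+\sum_i\tilde\theta_i^2/(2\gamma_i)$, equations (3) and (13) give
$$\dot W\le-Q+\sum_i\Big(1+\frac{\vartheta_i^2}{\eta_i-\vartheta_i^2}\Big)D_i=-Q+\sum_i\frac{D_i}{\kappa_i^*}\le-(1-\mu)Q.$$
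Hence $x$ and $D_i$ are bounded, and so is $\rho_i$ by (13). Barbalat's lemma gives $x\to0$. Then $D_i\to0$, and (13) gives $\rho_i\to0$.

(b) Relabel so that $i=1$ and $j=2$. Normalize as in Section III-C, which divides $\eta_1$ by $\bar\gamma_1$, and use (8)–(9). All gains except the first start at their nominal values and stay there. The variable $s=1/v_1\ge1$ obeys
$$\dot s=\frac{2D_1}{\eta_1-\vartheta_1^2}-\Lambda(s), \tag{15}$$
where $\Lambda$ is smooth, $\Lambda(1)=0$, and $\Lambda(s)>0$ for $s>1$.

By (14), there are $0<k<\min\{\kappa_1,1\}$ and $0<A<\frac12\min\{\vartheta_1^2,\vartheta_2^2\}$ with
$$G:=k-1+\frac{2kA}{\eta_1-\vartheta_1^2}>0.$$
Choose $\hat\theta^\circ\in\operatorname{int}\Theta$, with energies $E_l^\circ$, and $z_0\in(0,1]$ so that
$$E_1^\circ+A<\vartheta_1^2/2,\qquad E_2^\circ>A+z_0^2/2.$$
Let $K\subset\operatorname{int}\Theta$ be a compact neighborhood of the estimates reached from $\hat\theta^\circ$ by raising $E_1$ by at most $A$ and lowering $E_2$ by at most $A+z_0^2/2$.

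*Exchanges.* An exchange with parameter $l$ lasts a time $T$. During it the only nonzero coefficient is
$$d_l(t)=\frac{\varphi\sqrt{s_l}}T\,\beta_0\Big(\frac{t-t_0}T\Big),\qquad|\varphi|\le\pi/2,$$
where $s_1=s(t_0)$, $s_2=1$, and $\beta_0\ge0$ is smooth, supported in $(0,1)$, with integral one. The dynamics are
$$\dot z=-(1+\varepsilon)z+d_l\hat\theta_l,\qquad \dot{\hat\theta}_l=-v_ld_lz,\qquad \dot s=-\Lambda(s).$$
In the time variable $(t-t_0)/T$, this is an $O(T)$ perturbation of a rotation of $(z,\sqrt{s_l}\,\hat\theta_l)$ through the angle $\varphi$. Up to $O(T)$, we can therefore move to any point of the positive quadrant with the same value of $Z+s_lE_l$. The required angle depends continuously on the endpoints.

*One cycle.* Start in the compact convex set
$$\mathcal K=\{0\le x_1\le1,\ \ 0\le z\le\nu,\ \ |\hat\theta-\hat\theta^\circ|_\infty\le\nu,\ \ 1\le s\le1+\nu\},$$
and perform four steps.

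1. Exchange with parameter 2 to raise $Z$ to $A+z_0^2/2$. Then exchange with parameter 1 to lower $Z$ to $z_0^2/2$.
2. Apply one pulse of type $(1,0,k)$.
3. Exchange with parameter 1 to return $E_1$ to $E_1^\circ$. Then exchange with parameter 2 to return $E_2$ to $E_2^\circ$.
4. Set all coefficients to zero and wait.

We must check that enough energy is available for the last exchange. After step 1,
$$Z+E_1+E_2=E_1^\circ+E_2^\circ+O(\nu+T),\qquad E_1=E_1^\circ+A+O(\nu+T).$$
By (11) and $k<1$, step 2 changes $Z+E_1+E_2$ by at least $(k-1-2\delta)q$, and changes $E_1$ by $O(q)$. During this pulse $\Lambda(s)=O(q+\nu)$. Hence (11) and (15) show that it ends with
$$s-1\ge\frac{2(k-\delta)q}{\eta_1-\vartheta_1^2}-O\big(h(q+\nu)\big).$$
In terms of the state after step 2, the value of $Z$ left by step 3 is, up to $O(T)$,
$$Z+s(E_1-E_1^\circ)+(E_2-E_2^\circ)\ \ge\ q\big(G-O(\delta+h)\big)-O(\nu+T).$$
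The implied constants do not depend on $\delta,h,\varepsilon,\nu,T$, and $q\ge hz_0^2/4$. Choose these five quantities small, in that order. The right side is then bounded below by a positive constant. Step 3 is therefore feasible, and it ends with $z>0$ and $|\hat\theta-\hat\theta^\circ|_\infty\le\nu$.

Throughout the cycle $\hat\theta\in\operatorname{int}\Theta$ and $z\ge0$. For the first exchange, the latter follows from $d_2\ge0$. Thus $x_2=z+\hat\theta_1g\chi$ is nonnegative and bounded independently of $\varepsilon$, so $x_1\in[0,1]$ persists for small $\varepsilon$. In step 4 the estimate is constant, $z\to0$, and $s\to1$. A fixed, sufficiently long wait returns the state to $\mathcal K$.

The cycle thus defines a continuous map $\mathcal K\to\mathcal K$. Iterating it from a point with $s=1$ gives a design in $\mathcal P(\kappa)$, by Lemma 1, along which $z\ge z_0/2$ at some time in every cycle. This proves the first assertion.

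*Removing the time dependence.* By Brouwer's theorem the map has a fixed point. This gives coefficients of some period $P$ and a $P$-periodic solution. Along it $z>0$, and hence $x_1>0$.

Choose a smooth $\psi(x_1)\in[0,1]$ that vanishes near zero and equals one for $x_1\ge\min\{\varepsilon^2/2,\min_tx_1(t)\}$. Replace $x_2$ by $\psi x_2$ in the first equation of (8), and replace $d_l$ by $\psi d_l$ in (8)–(9). The periodic solution is unaffected. Where $\psi\ne1$ we have $\chi=0$, so $D_1=0$. The decay inequality still holds there, since the cross term in (16) below is only multiplied by $\psi$.

Finally, regard $(x_1,2\pi t/P)$, with $x_1\ge0$, as polar coordinates of a new state $\xi\in\mathbb R^2$. Near $\xi=0$ the vector field and feedback are linear, and $V=\frac12(\varepsilon^2|\xi|^2+x_2^2)$. All the data are therefore smooth. The result is a time-invariant design in $\mathcal P(\kappa)$, with state $(\xi,x_2)$ and the required periodic solution. ∎

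*Remark 3.* The proof of [7, Thm. 2] adds multiples of $\int_t^T|\rho_i|$ to its Lyapunov-like function, for a fixed $T$, and uses a lower bound on the sum. These integrals are negative for $t>T$. On the periodic solution above, the one for $\rho_1$ tends to $-\infty$.

## IV. Worked Example

The simulations in [7] use $\gamma_i(\rho)=0.9e^\rho+0.1$ and $\eta_i=10+\vartheta_i^2$. The first two parameter ranges have lengths $3.6$ and $4.5$. Apply this tuning to the class $\mathcal P(\kappa_1,0)$. Theorems 1 and 2 give the following exact ranges for regulation.

| Gain law or specification | Possible exactly when |
|---|---|
| Leakage law (13), any $\lambda_i>0$ | $\kappa_1\le10/22.96\approx0.44$ |
| Constant nominal gains | $\kappa_1\le1$ |
| Full restoration, second gain held at nominal | $\kappa_1\le1$ |
| Full restoration, both floors $0.1$ | $\kappa_1\le10$ |
| No restoration required, both floors $0.1$ | $\kappa_1\le10$ |

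The fourth row is attained by (7), using the same range of gains as the leakage law. These are worst-case statements about the class. They do not contradict the convergence observed for the particular system simulated in [7].

## V. Conclusion

We characterized the gain floors and restoration levels that causal diagonal gain laws can guarantee on $\mathcal P(\kappa)$. Without restoration, the gains can be treated separately. With full restoration, every gain must be allowed to fall to the level set by the worst transient, and a common factor with leakage attains this limit. With two or more parameters, the individual leakage law of [7] can fail even when no adjustment of the gains is needed. It remains open whether the lower bound for general laws has a counterpart for time-invariant systems, and how composite adaptation changes it.

## Appendix

*Proof of Lemma 1.* The smoothness requirements are immediate. Since $\chi(x_1)\le C_\varepsilon|x_1|$ and $g$ is bounded, $V_\theta$ is bounded above and below by positive multiples of $|x|^2$.

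For the model with parameter $\theta$, the feedback (9) gives $\dot x_1=-x_1/\varepsilon+z$ and $\dot z=-(1+\varepsilon)z$. For $\varepsilon\le1/2$,
$$\dot V_\theta+2V_\theta=-\varepsilon\big((1-\varepsilon)x_1^2-\varepsilon x_1z+z^2\big)\le0. \tag{16}$$

Only $\theta_1$ enters $V_\theta$, so $D_l=0$ for $l\ne1$. We have $\partial V/\partial\hat\theta_1=-g\chi z$ and
$$\tau_1=d_1z+g\chi\big(\varepsilon^2x_1-\hat\theta_1g\chi'z\big),\qquad\tau_2=d_2z. \tag{17}$$
Consequently,
$$-\tau_1\frac{\partial V}{\partial\hat\theta_1}=gd_1\chi z^2+\varepsilon^2g^2\chi^2x_1z-\hat\theta_1g^3\chi^2\chi'z^2 .$$
The last term is nonpositive. Since $Q=\varepsilon^2x_1^2+z^2$ and $\varepsilon|x_1z|\le Q/2$, we obtain $D_1\le(k+\varepsilon\bar g^2/2)Q$. This proves (4). ∎

*Proof of Lemma 2.* For small $\iota>0$, take $\beta=0$ outside $[\iota,1-\iota]$ and $\beta=1$ on $[2\iota,1-2\iota]$. Let $K'\subset\operatorname{int}\Theta$ be a compact neighborhood of $K$. Put $\zeta=z/z(t_0)$ and $y_l=\hat\theta_l/\hat\theta_l(t_0)$. Work on the maximal initial part of the pulse on which $\zeta\in[1/2,3/2]$ and $\hat\theta\in K'$. The implied constants below depend only on $k,\bar b,z_0,K'$ and $\Theta$.

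We have $\dot x_1=-x_1/\varepsilon+x_2$, where $x_2=z+\hat\theta_1g\chi$ is $O(1)$ and at least $z(t_0)/2$. Hence $|x_1|\le1$ persists for small $\varepsilon$. If $k'=k$, then
$$x_1(t)\ge-e^{-(t-t_0)/\varepsilon}+\frac{\varepsilon z_0}4\big(1-e^{-(t-t_0)/\varepsilon}\big).$$
Given $\iota$ and $h$, the right side exceeds $\varepsilon^2$ for all $t\ge t_0+\iota h$ once $\varepsilon$ is small. Thus $\chi=1$, $\chi'=0$, and $x_1>0$ whenever $g\ne0$.

Equations (8), (9), and (17) now reduce to
$$\tau_1=d_1z+\varepsilon^2gx_1,\qquad \dot z=-(1+\varepsilon)z+d_1\hat\theta_1+d_2\hat\theta_2+v_1g\tau_1 .$$
In particular $b_l\tau_l\ge0$, and $\tau_l=0$ when $b_l=0$. Since $\dot E_l=-v_l\hat\theta_l\tau_l$, this gives the sign assertions. Substituting (10), and using $z(t_0)\ge z_0/2$ in the terms that contain $g$, we find
$$\begin{aligned}\dot\zeta&=-\zeta+\beta(b_1y_1+b_2y_2)+v_1\beta^2k'\zeta+O(\varepsilon),\\ \dot E_l&=z(t_0)^2\big(-v_l\beta b_ly_l\zeta+O(\varepsilon)\big),\\ D_1&=z(t_0)^2\big(\beta^2k'\zeta^2+O(\varepsilon)\big).\end{aligned}$$
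The estimates are bounded away from zero on $K'$, so $\dot\zeta$ and $\dot y_l$ are $O(1)$. Hence $\zeta,y_l=1+O(h)$, and for small $h$ the maximal interval is the whole pulse.

Integrate these identities, using $\dot Z=z(t_0)^2\zeta\dot\zeta$ and the fact that $\beta=1$ outside a fraction $4\iota$ of the pulse. This yields (11) with errors $O(\iota+h+\varepsilon)q$. Choosing $\iota$, then $h$, then $\varepsilon$ sufficiently small completes the proof. ∎
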